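# Exact and Rate-Optimal Distributional Replication

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function $\theta$ replicates $Y$ from $X$ when $\theta(X)$ is distributed as $Y$. Beare (2009) gave a sieve estimator that, in the limit, replicates $Y$ and costs no more than the cheapest replicating function. We construct an estimator $\hat\theta_n$ for which $\hat\theta_n(X)$ has exactly the distribution of $Y$ at every sample size $n\ge3$. Given the sample, its Kolmogorov error has mean at most $5/\sqrt n$, and its cost satisfies a finite sample oracle inequality for an arbitrary price function. The resulting rates are minimax optimal. Option portfolios attain the same replication rate and the optimal limiting cost, even under linear prices with unbounded payoffs. We also solve the conditional replication problem left open by Beare for all stationary processes with dominated, atomless conditional distributions, and show that domination cannot be dropped.

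**Keywords and phrases:** distributional replication; oracle inequality; rank calibration; stationary process.

**JEL classifications:** primary C14; secondary C22, G11.

## 1 Introduction

Let $X$ be the return on a market index and $Y$ the return on a hedge fund. Many payoffs $\theta(X)$ share the distribution of $Y$, and their prices $p(\theta)$ differ. Write $p^*$ for the infimum of these prices. An investor knows $p$ but must learn both distributions from $n$ observations. We ask how closely she can match the distribution of $Y$ while paying little more than $p^*$.

With known distributions and linear prices, the cheapest payoff is ordered inversely to the pricing kernel (Dybvig, 1988; see also Beare, 2023). Amin and Kat (2003) estimate it when the kernel is monotone. The most general statistical result we know is Theorem 3.3 of Beare (2009). His estimator minimizes $p$ over the members of a sieve whose empirical replication error is within a tolerance $\lambda_n$ of the smallest. Under independent sampling, continuity of $p$, and conditions linking $\lambda_n$ to the dimension and accuracy of the sieve, the payoff converges weakly to $Y$ and its price is at most $p^*+o_P(1)$. No rate is stated. The error bound in the proof is at least $\lambda_n$, and the conditions given for option portfolios require $n^{1/3}\lambda_n\to\infty$.

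The loss arises because a price minimizer has every reason to use up the tolerance. We therefore use a tolerance only to decide how states should be ordered. Each ordering is charged the highest price among its plausible calibrations to the target. The ordering with the lowest charge is then calibrated on fresh data. Our main result, Theorem 3.2, replaces weak convergence by equality in distribution, and gives the rate $n^{-1/2}$ conditionally on the sample. It also bounds the price without assuming continuity. For Lipschitz prices, the price error has order $\sqrt{K/n}$, where $K$ is the unknown total variation of a cheapest replicator on the probability scale. Theorem 3.3 shows that both rates are optimal.

Several ingredients are borrowed. Calibration by ranks comes from conformal prediction (Vovk, Gammerman and Shafer, 2005), and Chzhen and Schreuder (2022) use it to equalize distributions exactly in fair regression. The nearest cost guarantees concern minimum volume sets. Scott and Nowak (2006) use complexity-dependent tolerances, and Clémençon and Thomas (2018) study whole families of level sets. Gao, Shan, Srinivas and Vijayaraghavan (2025) combine conformal coverage with near-minimal volume among unions of a given number of intervals. In those papers, cost is the volume of a set. Here it is an arbitrary functional of the payoff. Our treatment of dependence uses the pattern matching of Morvai, Yakowitz and Algoet (1997), and our counterexample is in the spirit of Adams and Nobel (1998).

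Section 2 gives two deterministic results, and section 3 the estimator and its optimality. Sections 4 and 5 treat options and serial dependence. Section 6 concludes. All proofs are in the appendix.

## 2 Replicating Functions and Scores

Let $X$ and $Y$ take values in known intervals $I$ and $J$, with laws $P^X,P^Y$ and distribution functions $F^X,F^Y$. The following condition is maintained throughout.

**Assumption 2.1.** $F^X$ and $F^Y$ are continuous.

Let $\Theta$ be the set of Borel maps from $I$ to $J$. Let $\Theta^*$ be the set of *replicators*, those $\theta\in\Theta$ with $\theta(X)\sim P^Y$. Write $F^X(\cdot;\theta)$ for the distribution function of $\theta(X)$. We use Beare's pseudometric and criterion,
$$d(\theta,\theta')=\int|F^Y\circ\theta-F^Y\circ\theta'|\,dP^X,\qquad M(\theta)=\int|F^X(y;\theta)-F^Y(y)|\,dF^Y(y).$$
With TV denoting the total variation of a function, we also set
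$$\Delta(\theta)=\sup_y|F^X(y;\theta)-F^Y(y)|,\qquad V(\theta)=\mathrm{TV}(F^Y\circ\theta).$$
Note that $M\le\Delta$. The variation $V$ is finite for piecewise monotone payoffs, and for the Lipschitz replicators in Beare's Theorem 4.2.

Let $\iota$ be the identity on $[0,1]$ and $\|\cdot\|_1$ the norm of $L_1[0,1]$. For $f$ with values in $[0,1]$, let $F_f$ be the distribution function of $f(X)$, and put $w(f)=\|F_f-\iota\|_1$.

**Definition 2.1.** Let $\phi(x)=1/(1+e^{-x})$. A *score* is a function $\psi=g\circ\phi$, where $g:[0,1]\to[0,1]$ is continuous and piecewise linear, has no flat segment, and has finitely many vertices, all rational. We enumerate the scores as $\psi_1,\psi_2,\ldots$.

Scores are finite-to-one, so $F_\psi$ is continuous. Let $Q^Y$ be the quantile function of $Y$, with arbitrary values in $J$ at $0$ and $1$. Then
$$\theta_\psi=Q^Y\circ F_\psi\circ\psi$$
is a piecewise monotone replicator. This construction appears in the proof of Beare's Theorem 4.2. We need a version that tracks variation.

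**Theorem 2.1.** *For each $\theta\in\Theta$ and $\eta>0$ there is a score $\psi$ with*
$$\mathrm{TV}(\psi)\le V(\theta)+\eta,\qquad w(\psi)\le M(\theta)+\eta,\qquad d(\theta_\psi,\theta)\le M(\theta)+2\eta.$$
*In particular, the functions $\theta_\psi$ are dense in $\Theta^*$.*

The next inequality will show that all plausible calibrations of a score are close together, however steep they are.

**Theorem 2.2.** *Let $G:[0,1]\to[0,1]$ be nondecreasing. If $S$ and $U$ are random variables in $[0,1]$ and $U$ is uniform, then*
$$E|G(S)-U|\le2\|G-\iota\|_1+2E|S-U|.$$

## 3 Calibrated Estimation of Replicating Functions

**Assumption 3.1.** The pairs $(X_i,Y_i)$, $i\ge1$, are iid on a complete probability space, with marginals $P^X$ and $P^Y$.

For $a\in[0,1]^{k-1}$ and $b\in J^k$, define
$$H_a(u)=\frac{1+\#\{i:a_i\le u\}}{k},\qquad\theta_{\psi,a,b}(x)=b_{kH_a(\psi(x))}.$$

**Assumption 3.2.** The price $p:\Theta\to[0,\infty]$ is known, and $p(\theta_{\psi,a,b})$ is Borel in $(a,b)$ for each $\psi$ and $k$.

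This holds whenever $p$ is $d$-continuous, because $(a,b)\mapsto\theta_{\psi,a,b}$ is $d$-continuous. Put $p^*=\inf_{\Theta^*}p$.

Fix $n\ge3$, $k=\lceil n/2\rceil$, and a confidence parameter $\kappa\ge1$. Let $\hat F_\psi$ be the empirical distribution function of $\psi(X_1),\ldots,\psi(X_k)$, and set
$$\rho(\psi)=\sqrt{(\mathrm{TV}(\psi)+\kappa)/k}.$$

**Theorem 3.1.** *Under Assumption 3.1, with probability at least $1-e^{-\kappa}$, every score satisfies $\|\hat F_\psi-F_\psi\|_1\le5\rho(\psi)$.*

This is a variant of the familiar VC bound for unions of intervals. We prove it directly because the estimator uses the constant.

**Definition 3.1.** Let $b$ list $Y_1,\ldots,Y_k$ in increasing order. For each score, put
$$A(\psi)=\{a\in[0,1]^{k-1}:\|H_a-\iota\|_1\le\|\hat F_\psi-\iota\|_1+7\rho(\psi)\},$$
$$\bar p(\psi)=\sup_{a\in A(\psi)}p(\theta_{\psi,a,b}).$$
Let $\hat\psi$ be the first score with $\bar p(\hat\psi)\le\inf_\psi\bar p(\psi)+1/n$. The *calibrated estimator* is
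$$\hat\theta_n=\theta_{\hat\psi,\hat a,b},\qquad\hat a=(\hat\psi(X_{k+1}),\ldots,\hat\psi(X_{2k-1})).$$

**Remark 3.1.** The set $A(\psi)$ contains $(1/k,\ldots,(k-1)/k)$. Each $\bar p(\psi)$ is a supremum of a Borel function over sections of a Borel set, so it is universally measurable in the data (Stinchcombe and White, 1992). Hence $\hat\psi$ is measurable.

We can now state the main result.

**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, the following hold for all $n\ge3$ and $\kappa\ge1$.*

*(i) If $X$ is independent of the sample, then $\hat\theta_n(X)\sim P^Y$.*

*(ii) $E\Delta(\hat\theta_n)\le5/\sqrt n$.*

*(iii) With probability at least $1-5e^{-\kappa}$, both $\Delta(\hat\theta_n)$ and $d(\hat\theta_n,\theta_{\hat\psi})$ are at most $4\sqrt{\kappa/n}$, and*
$$p(\hat\theta_n)\le\inf_{\theta\in\Theta}\ \sup\left\{p(\theta'):d(\theta',\theta)\le5M(\theta)+36\sqrt{\frac{V(\theta)+\kappa}{n}}\right\}+\frac1n.\tag{3.1}$$

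*(iv) Take $\kappa=2\log n$. Then $\Delta(\hat\theta_n)\to0$ almost surely. If $p$ is upper semicontinuous at each replicator, then $\limsup p(\hat\theta_n)\le p^*$ almost surely. If $p$ is finite and uniformly continuous, then $p(\hat\theta_n)\to p^*$ almost surely.*

**Remark 3.2.** Part (i) concerns the same law as Beare's weak convergence statement. On its own it is easy to achieve, since the constant payoff $Y_1$ has that property. The point is that one estimator satisfies (i)–(iv) together, with no sieve dimension to choose.

**Remark 3.3.** Suppose $p$ is $L$-Lipschitz for $d$ and some cheapest replicator has $V\le K$. Since $p(\theta_{\hat\psi})\ge p^*$, part (iii) gives
$$|p(\hat\theta_n)-p^*|\le36L\sqrt{(K+\kappa)/n}+1/n\tag{3.2}$$
with probability at least $1-5e^{-\kappa}$. The estimator uses neither $K$ nor $L$.

For the lower bounds, take $I=J=[0,1]$ and $p(\theta)=\int_0^1\theta(x)\,dx$. Let $\mathcal M_K$ contain the laws under which $X$ and $Y$ are independent, have densities between $1/2$ and $3/2$, and admit a cheapest replicator with $V\le K$. Under each such law, $p$ is 4-Lipschitz.

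**Theorem 3.3.** *For every estimator $\theta_n$ based on $n$ iid pairs and every integer $1\le m\le n$,*
$$\sup_{\mathcal M_2}EM(\theta_n)\ge\frac1{256\sqrt n},\qquad\sup_{\mathcal M_{2m}}P\left\{p(\theta_n)-p^*+M(\theta_n)\ge\frac1{256}\sqrt{\frac mn}\right\}\ge\frac16.$$

The second loss includes $M$ because one can always pay less by delivering less. With Theorem 3.2, this shows that its minimax order in probability is $\sqrt{K/n}$ for $2\le K\le n$.

Beare allows arbitrary dependence between the two samples, and confines the estimator to a prescribed sieve. In that generality, his dimension and rate conditions can be removed.

**Theorem 3.4.** *Suppose only that $\{X_i\}$ and $\{Y_i\}$ are each iid, and that $p$ is upper semicontinuous at each replicator. Let $\vartheta_1,\vartheta_2,\ldots$ be given members of $\Theta$ whose closure contains $\Theta^*$, and let $\ell_n\to\infty$ be positive integers. There is an estimator $\theta_n\in\{\vartheta_1,\ldots,\vartheta_{\ell_n}\}$ such that, almost surely, $\Delta(\theta_n)\to0$ and $\limsup p(\theta_n)\le p^*$.*

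For a nested sieve $\Theta_n$, list a countable dense subset of its union and let $\ell_n$ grow slowly enough that the first $\ell_n$ entries lie in $\Theta_n$.

## 4 Calibrated Replication Using Options

**Assumption 4.1.** $I=J=[0,\infty)$, and $F^Y$ is strictly increasing on $J$.

At sample size $n$, suppose calls trade at strikes $s_1<\cdots<s_m$, with $s_1>s_0=0$. These points cut $I$ into $m+1$ cells. Let $h_n$ be the largest $P^X$-mass of a cell. Bonds, shares and calls span the continuous functions that are linear on each cell. We take $p$ to be Borel in the portfolio weights, as it is for linear prices.

Put $c=b_{\lceil k-k^{3/4}\rceil}$. Let $T_n\theta$ equal $\min\{\theta(s_i),c\}$ at each $s_i$, be linear between these points, and be constant beyond $s_m$. This is a nonnegative portfolio in Beare's sieve.

Compute $\hat\theta_n$ with $\kappa=2\log n$ and price $p\circ T_n$, allowing only scores with at most $\ell_n\ge1$ monotone pieces. Set $\tilde\theta_n=T_n\hat\theta_n$. Only prices of traded portfolios enter this procedure.

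**Theorem 4.1.** *Let Assumptions 3.1 and 4.1 hold.*

*(i) $EM(\tilde\theta_n)\le8/\sqrt n+\ell_nh_n$.*

*Suppose also that $\ell_n\to\infty$ and $\ell_nh_n=O(n^{-1/2})$.*

*(ii) If $p$ is upper semicontinuous at each replicator, then $\limsup p(\tilde\theta_n)\le p^*$ almost surely.*

*(iii) If $p(\theta)=\int\pi\theta\,dP^X$, where $\pi\ge0$, $E\pi(X)^q<\infty$ and $EY^r<\infty$ for some $q,r\in(1,\infty)$ with $1/q+1/r<1$, then $p(\tilde\theta_n)\to p^*$ almost surely.*

With about $n^\gamma$ equiprobable cells, for any $\gamma>1/2$, one may take $\ell_n=\lceil\log n\rceil$. There is no upper limit on the number of strikes.

**Remark 4.1.** Part (iii) lies outside the scope of Beare's theorem, because linear prices of unbounded payoffs are not $d$-continuous. Indeed, a continuous price is bounded on some ball $\{d(\theta,0)<\delta\}$. Once $2h_n<\delta$, that ball contains all positive multiples of any nonnegative portfolio supported on two adjacent cells. Linearity makes such portfolios free. Every nonnegative portfolio is a sum of them, so the price vanishes on the sieve.

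## 5 Conditional Replication with Dependent Data

Let $W_t=(X_t,Y_t,Z_t)$, $t\in\mathbb Z$, where the real variable $Z_t$ encodes any other observed information. Put $\mathcal F_t=\sigma(W_s:s\le t)$, and let $\mu_t,\nu_t$ be the laws of $X_t,Y_t$ given $\mathcal F_{t-1}$.

We observe $W_{-n},\ldots,W_{-1}$ and choose a payoff for date $0$. Its price is $p_0(\theta)=p(\theta;Z_{-1})$, where $p$ is known and $p(\theta_{\psi,a,b};z)$ is Borel in $(a,b,z)$. Define $d_0,\Delta_0,\Theta_0^*,p_0^*$ as before, using $\mu_0,\nu_0,p_0$.

**Assumption 5.1.** (a) The process is strictly stationary. Almost surely, $\mu_0$ and $\nu_0$ are atomless, and $p_0$ is finite and $d_0$-continuous at each point of $\Theta_0^*$. (b) There is a nonrandom $\sigma$-finite measure $\lambda$, possibly unknown, with $\mu_0\ll\lambda$ almost surely.

Part (b) holds for iid data, and whenever $X_0$ has a conditional Lebesgue density. Neither mixing nor ergodicity is required.

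Fix increasing finite Borel partitions $\mathcal P_m$ that generate the Borel sets of $\mathbb R^3$. Let the *pattern* $C_t$ list the cells of $\mathcal P_m$ containing $W_{t-m},\ldots,W_{t-1}$. It has at most $N_m=|\mathcal P_m|^m$ values. Choose $m=m_n\to\infty$ with $m^6N_m=o(n)$, and in this section put $k=m^6$.

Find the $k$ most recent dates $t<0$ with $C_t=C_0$. Let $b$ list their values of $Y_t$ in increasing order. Let $a^j$ list $\psi_j(X_t)$ at all but the earliest of these dates. Define $\check\theta_n$ to be the first cheapest of $\theta_{\psi_j,a^j,b}$, $j\le m$. If the sample contains too few matches, use a fixed constant payoff.

**Theorem 5.1.** *Under Assumption 5.1, $\Delta_0(\check\theta_n)\to0$ and $(p_0(\check\theta_n)-p_0^*)_+\to0$ in probability.*

**Theorem 5.2.** *Let $I=J=[0,1]$ and $p_0(\theta)=\int_0^1\theta(x)\,dx$. No sequence of estimators satisfies both conclusions of Theorem 5.1 for every process obeying Assumption 5.1(a).*

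## 6 Conclusion

Separating the ordering of states from the calibration of payoffs gives exact replication, an optimal conditional rate, and an adaptive price bound. The finite sample results use iid pairs, while Theorems 3.4 and 5.1 give consistency under weaker sampling conditions. Option portfolios retain the rate for $M$, but we do not claim exactness for them. Efficient computation and multivariate replication are not addressed here.

## A Mathematical Appendix

We use two concentration inequalities. The empirical distribution function of $k$ iid variables has uniform error above $z$ with probability at most $2e^{-2kz^2}$ (the DKW inequality; Massart, 1990). A function of $k$ independent variables that changes by at most $1/k$ when one is replaced exceeds its mean by more than $z$ with probability at most $e^{-2kz^2}$ (McDiarmid, 1989).

We also need five elementary facts.

**(F1)** $|w(f)-w(g)|\le E|f(X)-g(X)|$ and $M(\theta)=w(F^Y\circ\theta)$. The first follows from Tonelli's theorem. For the second, substitute $y=Q^Y(u)$ and note that $\{z:z\le Q^Y(u)\}=\{z:F^Y(z)\le u\}$ for all but countably many $u$. Consequently $M(\theta)\le d(\theta,\theta^*)$ for every replicator $\theta^*$.

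**(F2)** The variable $U_\psi=F_\psi(\psi(X))$ is uniform and equals $F^Y(\theta_\psi(X))$ almost surely. Also $E|U_\psi-\psi(X)|=w(\psi)$, since both sides are the area between the graph of $F_\psi$ and the diagonal.

**(F3)** $\Delta\le\sqrt{2M}$. By monotonicity and continuity of $F^Y$, a gap $\eta$ between the two distribution functions at one point contributes at least $\int_0^\eta(\eta-u)\,du$ to $M$.

**(F4)** Cut $I$ into finitely many intervals of mass at most $h$. If, on each interval, $g$ lies between the infimum and supremum of $f$ over its closure in $I$, then $E|f(X)-g(X)|\le h\,\mathrm{TV}(f)$.

**(F5)** Let $b$ be nondecreasing, and let $D^Y$ be the uniform distance between its empirical distribution function and $F^Y$. Continuity gives $|F^Y(b_j)-j/k|\le D^Y$, so
$$|F^Y\circ\theta_{\psi,a,b}-H_a\circ\psi|\le D^Y.\tag{A.1}$$
Thus $F^Y(\theta_{\psi,a,b}(X))$ is within $D^Y+\|H_a-F_\psi\|_\infty$ of the uniform variable $U_\psi$. It follows that
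$$\max\{\Delta(\theta_{\psi,a,b}),\,d(\theta_{\psi,a,b},\theta_\psi)\}\le D^Y+\|H_a-F_\psi\|_\infty.\tag{A.2}$$

*Proof of Theorem 2.1.* Regard $f=F^Y\circ\theta$ as a function of $\phi(x)$. If $V(\theta)<\infty$, interpolate it linearly at finitely many points and extend by constants. This does not increase variation, and (F4) makes the $L_1(P^X)$ error arbitrarily small. If $V(\theta)=\infty$, use the density of continuous piecewise linear functions in $L_1$ instead.

A small perturbation makes the vertices rational and removes flat segments. We obtain a score with $\mathrm{TV}(\psi)\le V(\theta)+\eta$ and $E|\psi(X)-f(X)|\le\eta$. Now (F1) gives $w(\psi)\le M(\theta)+\eta$, and (F2) gives $d(\theta_\psi,\theta)\le w(\psi)+\eta$. □

*Proof of Theorem 2.2.* Let $z>0$. If $G(S)>U+2z$, then $U+z<1$, and either $S>U+z$ or $G(U+z)>U+2z$. Since $U$ is uniform,
$$P\{G(S)-U>2z\}\le P\{S-U>z\}+\mathrm{Leb}\{v\in[0,1]:G(v)-v>z\}.$$
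Integrating over $z$ gives $\frac12E(G(S)-U)_+\le E(S-U)_++\int_0^1(G-\iota)_+$. The same argument with inequalities reversed bounds the negative parts. Add the two bounds. □

*Proof of Theorem 3.1.* For an integer $K\ge1$, let $R_K$ be the supremum of $\|\hat F_\psi-F_\psi\|_1$ over scores with $\mathrm{TV}(\psi)\le K$. This norm is the supremum of $\int g(\hat F_\psi-F_\psi)$ over rational step functions with $|g|\le1$. Moreover,
$$\int g(\hat F_\psi-F_\psi)=\frac1k\sum_{i\le k}f(X_i)-Ef(X),\qquad f(x)=\int_{\psi(x)}^{1/2}g(u)\,du.$$
These $f$ form a countable class with $|f|\le1/2$ and $\mathrm{TV}(f)\le K$. Symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.1) gives
$$ER_K\le\frac2kE\sup_f\Big|\sum_{i\le k}\epsilon_if(X_i)\Big|,$$
where the $\epsilon_i$ are independent random signs.

Condition on the $X_i$ and relabel them in increasing order. Put $S_i=\epsilon_1+\cdots+\epsilon_i$, with $S_0=0$. For an integer $l\ge1$, let $\tilde S_i$ be the last multiple of $l$ visited by time $i$. Then $|S_i-\tilde S_i|\le l-1$. Let $N$ count the jumps of $\tilde S$ by time $k$; each has size $l$. The increments of $S$ between successive jump times, truncated at $k$, are orthogonal, so $l^2EN\le ES_k^2=k$.

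Write $S=\tilde S+(S-\tilde S)$ and sum the second part by parts. This gives
$$\Big|\sum_i\epsilon_if(X_i)\Big|\le lN/2+(l-1)(K+1/2).$$
Taking $l=\lceil\sqrt{k/(2K+1)}\rceil$ yields $ER_K\le2\sqrt{(2K+1)/k}$.

By McDiarmid's inequality, outside an event of probability at most $\sum_{K\ge1}e^{-K-\kappa}\le e^{-\kappa}$, we have
$$R_K\le2\sqrt{(2K+1)/k}+\sqrt{(K+\kappa)/(2k)}\quad\text{for all }K.$$
For $K=\lceil\mathrm{TV}(\psi)\rceil$, the right side is at most $(2\sqrt3+1)\rho(\psi)\le5\rho(\psi)$. □

*Proof of Theorem 3.2.* (i) Condition on the first $k$ pairs, which fixes $\hat\psi$ and $b$. The entries of $\hat a$ and the variable $\hat\psi(X)$ are $k$ iid continuous variables. The rank $kH_{\hat a}(\hat\psi(X))$ is therefore uniform on $\{1,\ldots,k\}$. Hence $\hat\theta_n(X)$ falls in a Borel set $B$ with conditional probability $k^{-1}\sum_{i\le k}1_B(Y_i)$. The mean of this is $P^Y(B)$.

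(ii) Put $D^X=\|H_{\hat a}-F_{\hat\psi}\|_\infty$. If $\tilde F$ is the empirical distribution function of $\hat a$, then
$$D^X\le\frac{k-1}{k}\|\tilde F-F_{\hat\psi}\|_\infty+\frac1k.$$
Apply the DKW inequality to $D^Y$, and conditionally to $\tilde F$. Integrating the tails gives
$$E(D^X+D^Y)\le2\sqrt{\pi/(2k)}+1/k\le5/\sqrt n.\tag{A.3}$$
Now use (A.2).

(iii) Let $\mathcal E_n$ be the event that the conclusion of Theorem 3.1 holds and
$$D^Y\le\sqrt{\kappa/(2k)},\qquad D^X\le\sqrt{\kappa/(2k)}+1/k.$$
It has probability at least $1-5e^{-\kappa}$. We work on this event. The first two claims follow from (A.2).

Since $D^X\le2\rho(\hat\psi)$,
$$\|H_{\hat a}-\iota\|_1\le D^X+w(\hat\psi)\le\|\hat F_{\hat\psi}-\iota\|_1+7\rho(\hat\psi).$$
Thus $\hat a\in A(\hat\psi)$, and
$$p(\hat\theta_n)\le\bar p(\hat\psi)\le\inf_\psi\bar p(\psi)+1/n.\tag{A.4}$$

For any score $\psi$ and any $a\in A(\psi)$, we have $\|H_a-\iota\|_1\le w(\psi)+12\rho(\psi)$. Apply Theorem 2.2 with $G=H_a$, $S=\psi(X)$ and $U=U_\psi$. With (A.1) and (F2), it gives
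$$d(\theta_{\psi,a,b},\theta_\psi)\le D^Y+2\|H_a-\iota\|_1+2w(\psi)\le4w(\psi)+25\rho(\psi).\tag{A.5}$$

Fix $\theta$. We may suppose $V(\theta)<\infty$, since otherwise its bound in (3.1) is trivial. For the score from Theorem 2.1 and all $a\in A(\psi)$,
$$d(\theta_{\psi,a,b},\theta)\le5M(\theta)+6\eta+25\sqrt{2(V(\theta)+\eta+\kappa)/n}.$$
As $25\sqrt2<36$, this is at most the radius in (3.1) when $\eta$ is small. Then (A.4) gives (3.1).

(iv) By the Borel–Cantelli lemma, almost surely $\mathcal E_n$ holds for all large $n$. Hence $\Delta(\hat\theta_n)\to0$. Taking $\theta=\theta_\psi$ in (3.1) and using upper semicontinuity gives $\limsup p(\hat\theta_n)\le p(\theta_\psi)$ for every score. By Theorem 2.1 and upper semicontinuity, $\inf_\psi p(\theta_\psi)=p^*$. Under uniform continuity we also have $p(\hat\theta_n)-p(\theta_{\hat\psi})\to0$, while $p(\theta_{\hat\psi})\ge p^*$. □

*Proof of Theorem 3.3.* We use Assouad's method (see Tsybakov, 2009). Split $[0,1]$ into $m$ equal intervals. Let $g_j$ equal $1$ on the first half of interval $j$, $-1$ on its second half, and $0$ elsewhere. For $\sigma\in\{-1,1\}^m$, put $g_\sigma=\sum_j\sigma_jg_j$. Let $Y$ be uniform, and let $X$ have density $1+\varepsilon g_\sigma$, where $\varepsilon=\sqrt{m/n}/16$.

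The pricing kernel is $1/(1+\varepsilon g_\sigma)$. By the rearrangement inequality, a cheapest replicator maps $\{g_\sigma=-1\}$ onto $[0,(1-\varepsilon)/2]$ and $\{g_\sigma=1\}$ onto the remaining values. Taking it increasing with constant slope on each set gives $V\le2m$ and $p^*=1/2-\varepsilon/4$.

Put $S=\int_0^1\theta_ng_\sigma$. Then $p(\theta_n)=\int\theta_n\,dP^X-\varepsilon S$ and $\int\theta_n\,dP^X\ge1/2-M(\theta_n)$. Therefore
$$p(\theta_n)-p^*+M(\theta_n)\ge\varepsilon(1/4-S).$$

Sign vectors differing in one place give single observations with $\chi^2$ divergence at most $8\varepsilon^2/m$. The sample laws thus have Kullback–Leibler divergence at most $8n\varepsilon^2/m$. By Pinsker's inequality, their total variation distance is at most $1/8$.

Draw $\sigma$ uniformly. Since $|\int\theta_ng_j|\le1/(2m)$, we get $E[\sigma_j\int\theta_ng_j]\le1/(16m)$, so $ES\le1/16$. As $S\ge-1/2$, Markov's inequality gives $P\{S\ge3/16\}\le9/11$. For some $\sigma$, the loss is therefore at least $\varepsilon/16$ with probability at least $2/11$. This proves the second bound.

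For the first, take $m=1$, let $X$ be uniform, and give $Y$ the density $1\pm\varepsilon g_1$. All replicators cost $EY$, so both laws lie in $\mathcal M_2$. For every $\theta$, the two criteria satisfy
$$M_+(\theta)+M_-(\theta)\ge\tfrac12\|F^Y_+-F^Y_-\|_1=\varepsilon/4.$$
The sample laws are again within $1/8$ in total variation. Hence $E_+M_+(\theta_n)+E_-M_-(\theta_n)\ge7\varepsilon/32$, and one term exceeds $\varepsilon/16$. □

*Proof of Theorem 3.4.* We may assume $\ell_n\le n$. Using empirical distribution functions $\hat F^Y$ and $\hat F_\psi$ from all $n$ observations, put
$$\hat d_{ij}=\frac1n\sum_{l\le n}|\hat F^Y(\vartheta_i(X_l))-\hat F_{\psi_j}(\psi_j(X_l))|.$$
Let $\delta_n=\max_{i,j\le\ell_n}|\hat d_{ij}-d(\vartheta_i,\theta_{\psi_j})|$. Replace the empirical distribution functions by the true ones using DKW, and apply McDiarmid's inequality to the resulting averages. This gives $P\{\delta_n>3\eta\}\le6n^2e^{-2n\eta^2}$, whatever the dependence between the samples. So $\delta_n\to0$ almost surely.

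Let $i(j)$ minimize $\hat d_{ij}$ over $i\le\ell_n$. Let $j_n$ be the largest $l\le\ell_n$ such that $\hat d_{i(j),j}\le1/l$ for all $j\le l$; the value $l=1$ always qualifies. Take $\theta_n$ to be the cheapest of $\vartheta_{i(j)}$, $j\le j_n$, breaking all ties by index.

For fixed $j$, density gives $d(\vartheta_{i(j)},\theta_{\psi_j})\to0$. Hence $j_n\to\infty$ and $\limsup p(\theta_n)\le\inf_jp(\theta_{\psi_j})=p^*$. Finally, $M(\theta_n)\le1/j_n+\delta_n\to0$ by (F1), and (F3) applies. □

*Proof of Theorem 4.1.* Put $\alpha=1-F^Y(c)$. By (F5),
$$k^{-1/4}-1/k-D^Y\le\alpha\le k^{-1/4}+D^Y.$$
Let $\theta=\theta_{\psi,a,b}$, where $\psi$ has at most $\ell_n$ monotone pieces. Then $V(\theta\wedge c)\le\ell_n$, so (F4) gives $d(T_n\theta,\theta\wedge c)\le\ell_nh_n$. Truncation at $c$ does not increase $d$, and $d(\theta_\psi\wedge c,\theta_\psi)=\alpha^2/2$. Hence
$$d(T_n\theta,\theta_\psi)\le d(\theta,\theta_\psi)+\ell_nh_n+\alpha^2/2.\tag{A.6}$$

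The proofs of (A.3)–(A.5) are unchanged by restricting the scores or by letting the price depend on $b$. DKW gives $E(D^Y)^2\le1/k$, so $E\alpha^2/2\le k^{-1/2}+1/k\le3/\sqrt n$. Part (i) follows from (F1), (A.2), (A.3) and (A.6).

For the rest, fix an outcome for which $\mathcal E_n$ holds eventually, and put $\delta_n=\sqrt{\log n/n}$. Then $\alpha\asymp n^{-1/4}$, and
$$d(\tilde\theta_n,\theta_{\hat\psi})=O(\delta_n).\tag{A.7}$$

Fix a score $\psi$. Choose strictly increasing, continuous, piecewise linear maps $\gamma_n:[0,1]\to[0,1]$ with rational vertices and $\|\gamma_n-F_\psi\|_\infty\le1/n$. The score $\chi_n=\gamma_n\circ\psi$ has the same monotone pieces as $\psi$. Its variation is therefore bounded in $n$, and it is eventually allowed. Also $\theta_{\chi_n}=\theta_\psi$ and $w(\chi_n)\le1/n$. By (A.4)–(A.6),
$$p(\tilde\theta_n)\le\sup_{a\in A(\chi_n)}p(T_n\theta_{\chi_n,a,b})+\frac1n,\qquad\sup_{a\in A(\chi_n)}d(T_n\theta_{\chi_n,a,b},\theta_\psi)=O(\delta_n).\tag{A.8}$$
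Part (ii) follows as in Theorem 3.2(iv).

For (iii), choose $v$ with $q/(q-1)<v<r$. Suppose that $\theta_n^*$ are replicators, $d(\theta_n,\theta_n^*)\to0$, and $\int\theta_n^v\,dP^X$ is bounded. We claim that $p(\theta_n)-p(\theta_n^*)\to0$.

The inverse of $F^Y$ is uniformly continuous on each $[0,u]$ with $u<1$, and $F^Y(\theta_n^*(X))$ is uniform. So $\theta_n-\theta_n^*\to0$ in $P^X$-probability. The difference is bounded in $L_v$, hence tends to zero in $L_{q/(q-1)}$. Hölder's inequality proves the claim. With Theorem 2.1, the claim also gives $\inf_\psi p(\theta_\psi)=p^*$.

Each portfolio $\theta$ in (A.7) and (A.8) satisfies $\theta\le c$ and $M(\theta)=O(\delta_n)$, uniformly. Markov's inequality gives $c^r\alpha\le EY^r$. Integrating tail probabilities and using (F3),
$$\int\theta^v\,dP^X\le EY^v+c^v\sqrt{2M(\theta)}=EY^v+O\big(n^{v/(4r)}(\log n/n)^{1/4}\big),$$
which is bounded. The claim applies to (A.7), giving $\liminf p(\tilde\theta_n)\ge p^*$. It applies to every sequence of portfolios in (A.8), giving $\limsup p(\tilde\theta_n)\le p(\theta_\psi)$. Take the infimum over $\psi$. □

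*Proof of Theorem 5.1.* Here $F_\psi$, $F^Y$ and $\theta_\psi$ are formed from $\mu_0$ and $\nu_0$. Let $\cdots<\tau_{-1}<\tau_0=0<\tau_1<\cdots$ be the dates with $C_t=C_0$.

For an invertible probability-preserving map, the first return map to a set is almost everywhere defined, invertible and measure preserving. The return time has integral at most one over that set (Petersen, 1983, chapter 2). Apply this to the shift and each of the sets on which $C_0$ is constant. Shifting time by $\tau_i$ then preserves both $C_0$ and the law of the process, and $E|\tau_{-k}|\le kN_m$. The sample has too few matches with probability at most $(kN_m+m)/n\to0$. We may therefore work with the dates $\tau_{-k},\ldots,\tau_{-1}$.

Let $\bar\mu=E[\mu_0\mid C_0]$, which is atomless, and put $\beta_m=E\sup_B|\mu_0(B)-\bar\mu(B)|$. We may take $\lambda$ to be a probability measure. Let $f(\omega,x)$ be an $\mathcal F_{-1}\otimes\mathcal B(\mathbb R)$-measurable density of $\mu_0$. The density of $\bar\mu$ is its conditional expectation given $\sigma(C_0)\otimes\mathcal B(\mathbb R)$ under $P\otimes\lambda$. As $m\to\infty$, $\sigma(C_0)$ increases to $\mathcal F_{-1}$. Martingale convergence in $L_1$ gives $\beta_m\to0$.

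Let $B$ be a Borel set depending only on $C_0$. For $i\ge0$ we have $\{\tau_i=t\}\in\mathcal F_{t-1}$, so the variables $1_B(X_{\tau_i})-\mu_{\tau_i}(B)$ are martingale differences. Their average over $0\le i<k$ has mean absolute value at most $k^{-1/2}$. Also $(\mu_{\tau_i},C_0)$ has the law of $(\mu_0,C_0)$.

Shifting by $\tau_{-k}$ transfers these bounds to the empirical law $\hat\mu$ of the matched values of $X_t$. For any $m^2$ such sets,
$$E\max_B|\hat\mu(B)-\bar\mu(B)|\le m^2k^{-1/2}+\beta_m=1/m+\beta_m.$$
For each $j\le m$, use sets $\{\psi_j\le u\}$ of $\bar\mu$-mass $1/m,2/m,\ldots,1$. By monotonicity, the matched empirical distribution functions satisfy
$$E\max_{j\le m}\|\hat F_{\psi_j}-F_{\psi_j}\|_\infty\le2/m+2\beta_m\to0.$$

The same argument, applied to $Y$ and a fixed $y$, gives
$$E|\hat F^Y(y)-F^Y(y)|\le k^{-1/2}+2E\big|F^Y(y)-E[F^Y(y)\mid C_0]\big|\to0.$$
Every subsequence thus has a further subsequence along which $\hat F^Y\to F^Y$ almost surely at all rationals. This convergence is uniform because $F^Y$ is continuous. Hence $D^Y\to0$ in probability.

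Since $\|H_{a^j}-\hat F_{\psi_j}\|_\infty\le1/k$, (A.2) shows that $\Delta_0(\theta_{\psi_j,a^j,b})$ and $d_0(\theta_{\psi_j,a^j,b},\theta_{\psi_j})$ tend to zero in probability, uniformly in $j\le m$. This proves the first claim.

Along any subsequence on which this convergence is almost sure, the price of candidate $j$ tends to $p_0(\theta_{\psi_j})$. So $p_0^*=\inf_jp_0(\theta_{\psi_j})$ is measurable up to a null set, and $\limsup p_0(\check\theta_n)\le p_0^*$ along that subsequence. Every subsequence contains such a subsequence, which proves the second claim. □

*Proof of Theorem 5.2.* Suppose that $\theta_n$ is such a sequence. We construct a process on which it fails.

Let $(\xi_{i,t})_t$, $i\ge1$, be independent stationary sequences of bits, and let $Z_t$ encode $(\xi_{i,t})_i$. At each date toss a new fair coin. On heads, $X_t$ is a new uniform variable. On tails, binary digit $2i$ of $X_t$ is $\xi_{i,t}$, and the odd digits are new fair bits. Let the $Y_t$ be iid uniform and independent of everything else. Then $\mu_0$ is atomless and $\mu_0\ge\mathrm{Leb}/2$. So $p_0$ is 2-Lipschitz and Assumption 5.1(a) holds.

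We use three kinds of stationary bit sequence:

- A *fair* sequence is iid with mean $1/2$.
- For an *$L$-biased* sequence, draw an independent uniform element of $\{1/4,3/4\}$ for each residue modulo $L$. Given these biases, the bits are independent, with means given by the residues of their dates.
- For an *$(L,L')$-frozen* sequence, where $L$ divides $L'$, extend terms $0,\ldots,L'-1$ of an $L$-biased sequence periodically.

Any $L'$ consecutive frozen bits have the $L$-biased law, jointly with the biases. Any $L$ consecutive frozen bits are iid and fair.

Set $L_1=L_2=L_3=1$, and suppose $L_1,\ldots,L_j$ are chosen, with $j\ge3$. In *process $j$*, sequence $i$ is $(L_i,L_{i+1})$-frozen for $i<j$, $L_j$-biased for $i=j$, and fair for $i>j$.

The infinite past determines $\xi_{i,0}$ for $i<j$, and also the bias of $\xi_{j,0}$. Let $B$ contain the numbers whose digit $2i$ is $\xi_{i,0}$ for $i<j$, and whose digit $2j$ is the value favored by that bias. Then $\mathrm{Leb}(B)=2^{-j}$. The density of $\mu_0$ is $\frac12+\frac382^j$ on $B$ and at most $\frac12+\frac182^j$ elsewhere. The first value is at least twice the second, and $\mu_0(B)\le7/16$.

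Let $\Lambda(u)$ be the least Lebesgue measure of a set of $\mu_0$-mass $u$. It is 2-Lipschitz. Ordering payoffs by the density gives $p_0^*=\int_0^1\Lambda(1-y)\,dy$.

Suppose $\Delta_0(\theta)\le0.001$, and put $B_y=\{\theta>y\}$. For $y\in[0.55,0.56]$ we have $\mu_0(B_y)\ge\mu_0(B)$. We can thus exchange part of $B_y\setminus B$ for $B\setminus B_y$ without changing mass. Comparing densities,
$$\mathrm{Leb}(B_y)\ge\Lambda(\mu_0(B_y))+\mathrm{Leb}(B\setminus B_y).$$
For other $y$ this holds without the last term. Integrating over $y$ gives
$$p_0(\theta)-p_0^*\ge-2\Delta_0(\theta)+0.01\,\mathrm{Leb}(B\cap\{\theta\le0.55\}).$$
Consistency under process $j$ therefore provides $n_j\ge j$ with
$$E\big[2^j\,\mathrm{Leb}(B\cap\{\theta_{n_j}\le0.55\})\big]\le0.02.\tag{A.9}$$
Choose $L_{j+1}>n_j$ divisible by $L_j$, and continue.

In the final process, every sequence $i$ is $(L_i,L_{i+1})$-frozen. Now $Z_0$ is determined by the past. Hence $\mu_0=(\mathrm{Leb}+\zeta)/2$, where $\zeta$ is the law with even digits $(\xi_{i,0})_i$ and fair odd digits.

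Fix $j\ge3$, and define $B$ from the latent bias as before. The joint law of $(W_{-n_j},\ldots,W_{-1},Z_0,B)$ is the same as under process $j$, so (A.9) still holds. Let $G$ be the event that $\xi_{j,0}$ takes its favored value. It has probability $3/4$ and is independent of the sample and $B$ jointly. Given $G$, the sample and $B$, the bits $\xi_{i,0}$ with $i>j$ are iid and fair, so the conditional mean of $\zeta$ is uniform on $B$. Therefore
$$E[\mu_0\{\theta_{n_j}>0.55\}\mid G]\ge0.49.$$
The target probability is $0.45$. Thus $E\Delta_0(\theta_{n_j})\ge0.03$ for every $j\ge3$. Since $\Delta_0\le1$, this contradicts convergence in probability. □
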